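# Delay Optimal Server Assignment to Asymmetric Parallel Queues with Random Connectivities, up to an Additive Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how to match $K$ servers to $N$ parallel queues over links that turn on and off at random. Maximum Weighted Matching (MWM) is known to minimize delay when all arrival rates are equal and all link probabilities are equal. We treat arbitrary arrival rates and independent links with arbitrary probabilities below one. Our policy applies MWM after subtracting an explicit offset from each queue length. At every time $t$, its expected total occupancy exceeds that of the best schedule chosen in hindsight by $O(1+\log\min\{t,1/\varepsilon\})$, where $\varepsilon$ is the distance to the boundary of the capacity region. The bound is uniform over the region, including points with many bottlenecks, and it allows inputs that are correlated in time. We show that the logarithm is necessary and that ordinary MWM can lose order $1/\varepsilon$. For dependent links, we determine exactly when a logarithmic bound is possible.

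## I. Introduction

A wireless scheduler has to divide a small number of channels among users whose links are only intermittently available. The policies that maximize throughput in this setting are well understood. Much less is known about delay. The classical optimality proofs exchange the roles of two queues, so they require statistically identical users, whereas real users differ in both traffic and link quality.

In this paper, we remove the symmetry assumption at the price of an additive logarithm. We construct a causal policy whose total occupancy is close, on the same sample path, to that of every other policy, including policies that know the future. The optimal mean occupancy is of order $1/\varepsilon$, and our policy exceeds it by $O(1+\log(1/\varepsilon))$. The reason is a structural fact: *when links fail independently, the bottlenecks of the system always form a forest.* With one server the forest is a path, obtained by sorting the queues by the ratio of arrival rate to connection probability.

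In [1], Tassiulas and Ephremides proved that serving the longest connected queue is delay optimal for a symmetric single-server system. Symmetric server banks were treated in [2] and symmetric multiaccess channels in [3]. In [4], which is our starting point, Halabian, Lambadaris and Lung proved that MWM is optimal in the stochastic order for the symmetric matching model. The longer version [5] notes that the problem without the i.i.d. assumptions is open even for one server.

For asymmetric systems, order-optimal delay bounds were obtained in [6]. The sharper results concern heavy traffic under *complete resource pooling*, meaning that only one constraint of the capacity region becomes tight. Under that assumption MaxWeight minimizes the workload asymptotically [7], [8], with a logarithmic error in steady state [9]. The recent optimality theorem of [10] also assumes pooling. In [11], the authors analyze MaxWeight without pooling, but they do not identify an optimal policy.

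The closest work in method is the theory of workload relaxations. In [12], Meyn obtains logarithmic regret by tracking a pointwise optimal solution of a relaxation, when one exists. In [13], Pesic and Williams give sufficient conditions for a multidimensional Brownian control problem to have a least solution. We also track a least workload process. What is new here is that independent failures produce such a process at *every* rate vector, that MWM tracks it with a non-asymptotic bound, and that the underlying condition is also necessary. Lemma 3 adapts an invariant of Anshelevich, Kempe and Kleinberg [14]. On a path, our offsets obey a last-passage recursion of the kind known from tandem queues [15]. The set families in Lemma 5 are the tubings of [16].

Section II gives the model, and Section III collects two standard tools. Section IV defines the policy and proves the main theorem. Section V proves the converse results, and Section VI concludes.

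## II. Model Description

Time is slotted. The queues are $\mathcal N=\{1,\dots,N\}$. They have infinite buffers and start empty. For a vector $x$ we write $x(S)=\sum_{n\in S}x_n$ and $|x|=x(\mathcal N)$. For a process we write $X(t;S)=\sum_{n\in S}X_n(t)$.

In slot $t$, the packets $A(t)\in\{0,1\}^N$ arrive and the connectivities $C_{n,k}(t)\in\{0,1\}$ are revealed. The scheduler then chooses a matching of connected queue–server pairs, and each matched nonempty queue sends one packet. The queue lengths after service are $X(t)$. These are the dynamics of [4], observed just after service. A policy is *causal* if it does not use future inputs.

The input is stationary, with $\lambda_n=E A_n(t)$ and $p_{n,k}=E C_{n,k}(t)$. Let $r_t(S)$ be the largest number of queues of $S$ that can be matched in slot $t$. Define the net input and the *slack* of $S$ by

$$\xi_t(S)=A(t;S)-r_t(S),\qquad s(S)=-E\,\xi_t(S).$$

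The closed capacity region $\Lambda$ consists of the rate vectors with $s(S)\ge0$ for all $S$. We always assume $\lambda\in\Lambda$ and put

$$\varepsilon=\min_{S\ne\emptyset}s(S)\in[0,1].$$

Let $M_S(u,w)=\sum_{u<l\le w}(\xi_l(S)+s(S))$. Our only assumption on dependence in time is that, for some $\nu\ge1$ and all $S$, $u<w$ and $y\ge0$,

$$\Pr\big(|M_S(u,w)|>y\big)\le 2\exp\Big(-\frac{y^2}{2\nu(w-u)}\Big).\tag{1}$$

For i.i.d. slots, Hoeffding's inequality gives (1) with $\nu=N^2$. The assumption also holds for inputs driven by a finite, irreducible, aperiodic Markov chain [17].

Let $Q^*(t)$ be the smallest value of $|X(t)|$ over all schedules for the realized input. The minimizing schedule may depend on $t$ and on the entire input. The *regret* of a policy is

$$R(t)=|X(t)|-Q^*(t)\ge0 .$$

## III. Background

### A. Maximum Weighted Matching

The sets of queues that can be matched in a slot form a matroid with rank function $r_t$ [18]. In particular, $r_t$ is submodular. Hence

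$$s(S)+s(S')=\Delta(S,S')+s(S\cup S')+s(S\cap S'),\tag{2}$$

where

$$\Delta(S,S')=E\big[r_t(S)+r_t(S')-r_t(S\cup S')-r_t(S\cap S')\big]\ge0 .$$

Given nonnegative weights on the queues, MWM maximizes the total weight of the matched queues. Ordinary MWM uses the queue lengths before service. We need one property.

**(P)** *If every weight in $S$ is positive and exceeds every weight outside $S$, then MWM matches $r_t(S)$ queues of $S$.*

Otherwise, matroid augmentation would add a queue of $S$ and remove at most one queue outside $S$, which increases the weight.

### B. Sample Path Comparison

A *chain* is a sequence $S_1\subseteq\dots\subseteq S_t$ of possibly empty sets. Its *value* is $\sum_l\xi_l(S_l)$. For a given policy, the *lost service* $L_l(S)\ge0$ is $r_l(S)$ minus the number of departures from $S$ in slot $l$.

**Lemma 1.** *For every policy, every chain and every $u<t$,*

$$X(t;S_t)\ge X(u;S_{u+1})+\sum_{u<l\le t}\big(\xi_l(S_l)+L_l(S_l)\big).\tag{3}$$

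*Moreover, $Q^*(t)$ equals the largest value of a chain.*

*Proof.* We have $X(l;S_l)=X(l-1;S_l)+\xi_l(S_l)+L_l(S_l)$ and $X(l-1;S_l)\ge X(l-1;S_{l-1})$. This gives (3).

For the second claim, build a network with nodes $(n,l)$. The source feeds $(n,l)$ with capacity $A_n(l)$, and an arc of infinite capacity leads from $(n,l)$ to $(n,l+1)$. The nodes of slot $l$ reach the sink through the matching network of that slot, with unit capacity for each queue and each server. Integral flows correspond to schedules.

The nodes $(n,l)$ on the source side of a finite cut form a chain. The cheapest cut with a given chain has capacity $\sum_l[A(l;\mathcal N\setminus S_l)+r_l(S_l)]$. Subtracting the minimum cut from the number of arrivals proves the claim. ∎

## IV. Optimality of Offset MWM

Fix a rooted forest on $\mathcal N$. The *subtree* $U_n$ consists of $n$ and all its descendants. Sums over $c$ run over the children of $n$.

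**Definition 1.** Starting from $W(0)=0$, compute in each slot, from the leaves upward,

$$W_n(t)=\max\Big\{W_n(t-1)+\xi_t(U_n),\ \sum_cW_c(t)\Big\},\qquad Y_n(t)=W_n(t)-\sum_cW_c(t).\tag{4}$$

*Offset MWM* uses in slot $t$ any maximum weighted matching for the weights

$$\big(X_n(t-1)+A_n(t)-Y_n(t)\big)^+ .$$

The policy is causal and solves $N+1$ matching problems per slot. It has no thresholds to tune, and it depends on the statistics only through the forest.

An ordering of the queues defines a *path*, whose subtrees are the prefixes $U_n=\{1,\dots,n\}$. In this case $Y$ is the state of a fictitious priority system. Queue $n$ is offered $r_t(U_n)-r_t(U_{n-1})$ units of service, and unused service passes to later queues regardless of their links.

**Definition 2.** A set $S$ is *covered* if it is a disjoint union of subtrees whose ranks add up to $r_t(S)$ almost surely. The empty set is covered. The *margin* $\kappa$ of the forest is the minimum of $1$ and the slacks of all uncovered sets.

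We first show that the offsets give a lower bound for every policy.

**Lemma 2.** *For every policy, $X(t;U_n)\ge W_n(t)$. Consequently $|Y(t)|\le Q^*(t)$.*

*Proof.* The quantity $X(t;U_n)$ is at least $X(t-1;U_n)+\xi_t(U_n)$ and at least $\sum_cX(t;U_c)$. Induct on $t$, and within a slot from the leaves upward. Since $Y(t;U_n)=W_n(t)$, summing over the roots gives the second claim. ∎

It remains to bound the excess $Z=X-Y$ under offset MWM. Its input is

$$V(t)=A(t)+Y(t-1)-Y(t).$$

By (4), $V(t;U_n)\le r_t(U_n)$. Therefore

$$V(t;S)\le r_t(S)\quad\text{for every covered }S.\tag{5}$$

For a parameter $\eta\ge0$, used only in the analysis, put $D_\emptyset=0$ and

$$D_S(w)=\max_{0\le u\le w}\sum_{u<l\le w}\big(V(l;S)-r_l(S)+\eta N^2\big)\qquad(S\neq\emptyset),$$

$$B(t)=1+\max_{0\le w\le t}\Big(\max_SD_S(w)-\eta(t-w)\Big).$$

**Lemma 3.** *Under offset MWM, $R(t)\le(N^2+1)B(t)$ on every sample path.*

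*Proof.* Let $\phi(k)=k(2N-k)$. We prove by induction on $t$ that

$$Z(t;S)\le D_S(t)+B(t)\phi(|S|)\quad\text{for all }S.\tag{6}$$

This holds at $t=0$. Suppose that it first fails at $t$. Choose $S$ with the largest violation, and write $k=|S|\ge1$ and $B=B(t)$.

All the numbers $D_{S'}(t)$ lie in $[0,B-1]$. Comparing $S$ with $S\setminus\{i\}$ and with $S\cup\{j\}$ therefore gives

$$Z_i(t)\ge 2B(N-k)+1\quad(i\in S),\qquad Z_j(t)\le 2B(N-k)-1\quad(j\notin S).$$

Service lowers each coordinate by at most one. So the weights in $S$ were at least one and exceeded all other weights. The queues of $S$ were nonempty because $Y\ge0$. By (P), they sent $r_t(S)$ packets.

Using (6) at time $t-1$, together with $B(t-1)\le B+\eta$ and $\phi\le N^2$, we obtain

$$Z(t;S)\le D_S(t-1)+V(t;S)-r_t(S)+\eta N^2+B\phi(k)\le D_S(t)+B\phi(k).$$

This is a contradiction, so (6) holds. Finally, $R(t)\le Z(t;\mathcal N)$ by Lemma 2. ∎

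Next we show that the offsets move slowly. For $\gamma>0$, define

$$b_\gamma(w)=\max_S\ \max_{0\le u\le w}\big(|M_S(u,w)|-\gamma(w-u)\big).$$

**Lemma 4.** *For all $\gamma>0$, all $S$ and all $u\le w$,*

$$\sum_{u<l\le w}\big(V(l;S)-r_l(S)\big)\le-s(S)(w-u)+6N^2\big(\gamma(w-u)+b_\gamma(w)\big).$$

*Proof.* Fix $w$, and let $\theta(u)=\gamma(w-u)+b_\gamma(w)$. For $u_1\le u_2\le w$ we have $M_S(u_1,u_2)=M_S(u_1,w)-M_S(u_2,w)$. Hence

$$\sum_{u_1<l\le u_2}\xi_l(S)\le-s(S)(u_2-u_1)+\theta(u_1)+\theta(u_2).\tag{7}$$

Call $l$ a *contact time* of $n$ if $Y_n(l)=0$. Time $0$ is a contact time. At any other time, $W_n(l)=W_n(l-1)+\xi_l(U_n)$. We prove two estimates by induction on $k=|U_n|$.

*Upward estimate:* $W_n(w')-W_n(u)\le2k\theta(u)$ for $u\le w'\le w$.

If $(u,w']$ contains no contact time, this follows from (7) and $s(U_n)\ge0$. Otherwise, let $u'$ be the last contact time in that interval. By (7) and the induction hypothesis,

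$$W_n(w')\le\sum_cW_c(u')+2\theta(u)\le\sum_cW_c(u)+2k\theta(u)\le W_n(u)+2k\theta(u).$$

*Downward estimate:* $W_n(u)-W_n(w)\le3k\theta(u)$ for $u\le w$.

If $s(U_n)\le(3k-1)\gamma$, then (4) gives

$$W_n(u)-W_n(w)\le s(U_n)(w-u)+\theta(u)\le3k\theta(u).$$

Otherwise, let $u'\le u$ be the last contact time up to $u$. Use $W_n(w)\ge\sum_cW_c(w)$, the induction hypothesis at $u'$, and (7):

$$W_n(u)-W_n(w)\le3(k-1)\theta(u')-s(U_n)(u-u')+\theta(u')+\theta(u).$$

Since $\theta(u')=\theta(u)+\gamma(u-u')$, the right side is at most $(3k-1)\theta(u)$.

The two estimates give $Y_n(u)-Y_n(w)\le5N\theta(u)$. The sum in the lemma equals

$$-s(S)(w-u)+M_S(u,w)+Y(u;S)-Y(w;S),$$

and the claim follows. ∎

These lemmas give a bound for any forest with positive margin.

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. If $\kappa>0$, $t\ge1$ and $x\ge0$, then with probability at least $1-e^{-x}$ offset MWM satisfies*

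$$R(t)\le C_0\frac{\nu N^6}{\kappa}\Big(N+\log\frac\nu\kappa+\log\min\{t,1/\varepsilon\}+x\Big).$$

*Proof.* By (1) and a union bound,

$$\Pr\big(b_\gamma(w)>\nu x/\gamma\big)\le2^{N+1}e^{-x}\sum_{\tau\ge1}e^{-\gamma^2\tau/(2\nu)}\le2^{N+2}\nu\gamma^{-2}e^{-x}.\tag{8}$$

Put $\gamma_1=\kappa/(12N^2)$ and $H=6N^2\nu/\gamma_1$. Whenever $\eta N^2\le\kappa/2$, Lemma 4 gives

$$D_S(w)\le6N^2b_{\gamma_1}(w)\quad\text{for every uncovered }S.$$

First take $\eta=0$. By (5), $D_S=0$ for covered sets. Hence

$$\Pr(B(t)>1+Hx)\le t\,2^{N+2}\nu\gamma_1^{-2}e^{-x}.\tag{9}$$

If $\varepsilon>0$, we may instead take $\eta=\varepsilon^2/(2\kappa N^2)$. This is allowed because $\varepsilon\le\kappa$. Put $\gamma_2=\varepsilon/(12N^2)$.

For a nonempty covered set, the sum in Lemma 4 is nonpositive, so it is at most $\varepsilon/\kappa$ times itself. Lemma 4 with $\gamma_2$ then bounds it by

$$-\eta N^2(w-u)+6N^2(\varepsilon/\kappa)\,b_{\gamma_2}(w).$$

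Thus $D_S(w)\le6N^2(\gamma_2/\gamma_1)b_{\gamma_2}(w)$ for these sets. Apply (8) to both $\gamma_1$ and $\gamma_2$, with $x$ replaced by $x+\eta(t-w)/H$, and sum over $w$:

$$\Pr(B(t)>1+Hx)\le2^{N+3}\nu\gamma_2^{-2}(1+H/\eta)\,e^{-x}.\tag{10}$$

The logarithms of the prefactors in (9) and (10) are $O(N+\log(\nu t/\kappa))$ and $O(N+\log(\nu/\varepsilon))$. Lemma 3 completes the proof. ∎

We now show that a good forest exists, with a margin that stays positive at the boundary of $\Lambda$. A family of nonempty sets is *laminar* if any two members are nested or disjoint. We use the following construction.

**(F)** *If a family is laminar and no member is a union of smaller members, then some forest has every member as a subtree.*

To build it, process the members in order of increasing size. In each member, arrange in a path the elements that belong to no smaller member. Attach the trees of its maximal proper members below the bottom of that path. Elements outside all members remain isolated.

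**Lemma 5.** *Suppose that the links within a slot are independent and that all $p_{n,k}<1$. Let $\Delta_0$ be the smallest positive probability of a connectivity matrix. For every $\lambda\in\Lambda$, some forest has margin at least $\Delta_0/2$.*

*Proof.* Call queues $i,j$ *adjacent* if $p_{i,k}p_{j,k}>0$ for some $k$. A *tube* is a nonempty set that is connected under this adjacency.

Let $S,S'$ be tubes, neither containing the other, whose union is connected. Consider the bipartite graph of possible links of the queues in $S\cup S'$. Take a shortest path in it from $S\setminus S'$ to $S'\setminus S$. The path has $g\ge1$ servers and $g+1$ queues, and its interior queues lie in $S\cap S'$.

With probability at least $\Delta_0$, exactly the links of this path are on. In that event,

$$r_t(S)=r_t(S')=r_t(S\cup S')=g,\qquad r_t(S\cap S')=g-1 .$$

Hence $\Delta(S,S')\ge\Delta_0$, and (2) gives $s(S)+s(S')\ge\Delta_0$.

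It follows that any two tubes with slack below $\Delta_0/2$ are either nested, or disjoint and nonadjacent. Such a tube is connected, so it cannot be a union of smaller ones. Apply (F) to this family.

Now let $S$ be any set with $s(S)<\Delta_0/2$. Its connected components share no possible server, so both rank and slack add over the components. Slacks are nonnegative, so each component belongs to the family. Therefore $S$ is covered. ∎

The number $\Delta_0$ can be exponentially small. For identical servers, as in [4], there is a polynomial bound.

**Lemma 6.** *Suppose that the links within a slot are independent, that $p_{n,k}=p_n\le1$, and that $0<\sigma\le\lambda_n\le1-\sigma$. Let $d_0=\sigma^5/(16NK^3)$.*

*(a) Some path has margin at least $d_0/2$. A path of margin at least $d_0/4$ can be found, with high probability, in time polynomial in $N,K,1/\sigma$.*

*(b) If $K=1$, the order of nonincreasing $\lambda_n/p_n$ has margin at least $\sigma^2/2$.*

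*Proof.* Write $q_n=1-p_n$, and drop the time index. From $s(\{n\})\ge0$ we get $p_n\ge\sigma/K$.

(a) Suppose that neither of $S,S'$ contains the other. We show that $d=s(S)+s(S')$ is at least $d_0$. Put $I=S\cap S'$. Choose $i\in S\setminus S'$ and $j\in S'\setminus S$, and assume by symmetry that $p_i\le p_j$.

Call a server *free for $U$* if some maximum matching of $U$ leaves it unused. A new queue raises the rank of $U$ exactly when it is connected to a free server. By submodularity, the number $F(U)$ of free servers is nonincreasing in $U$. Define

$$h_n(U)=E\,q_n^{F(U)},\qquad 0^0=1 .$$

This is the probability that an independent copy of queue $n$ fails to raise the rank of $U$.

Submodularity and (2) give $h_i(S')-h_i(I)\le\Delta(S,S')\le d$. For integers $0\le a<b$,

$$q_j^a-q_j^b\le q_i^a\le(q_i^a-q_i^b)/p_i .$$

Therefore

$$h_j(S')-h_j(I)\le d/p_i.\tag{11}$$

If $d/p_i>\sigma/4$, then $d\ge d_0$, so assume otherwise. From $s(I\cup\{j\})\ge0$ and $s(I)\le d$, we get $h_j(I)\le1-\sigma+d$. From $s(S'\setminus\{j\})\ge0$ and $s(S')\le d$, we get $h_j(S')\ge h_j(S'\setminus\{j\})\ge\sigma-d$. Together with (11), these give

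$$\sigma/2\le h_j(I)\le1-\sigma/2.\tag{12}$$

Let $j'$ be an independent copy of $j$. Let $\mathcal E$ be the event that $j'$ raises the rank of $I$ but not that of $I\cup\{j\}$. By (11),

$$\Pr(\mathcal E)=h_j(I\cup\{j\})-h_j(I)\le d/p_i .$$

We bound this probability from below. Write $F=F(I)$. By (12), one of two cases holds.

*Case 1: $E[q_j^F\mathbf 1_{F\ge1}]\ge\sigma/4$.* Given the links of $I$, fix a free server. If it is the only free server connected to $j$ and the only one connected to $j'$, then $\mathcal E$ occurs. Indeed, raising the rank by two would require two distinct free servers. By Jensen's inequality,

$$\Pr(\mathcal E)\ge p_j^2\,E[q_j^{2F}\mathbf 1_{F\ge1}]\ge p_j^2\sigma^2/16 .$$

*Case 2: $\sigma/4\le\Pr(F=0)\le1-\sigma/2$.* The event $F=0$ is the event $r(I)=K$. Resampling the links of one queue changes $r(I)$ by at most one. The Efron–Stein inequality [19] gives

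$$\sigma^2/8\le\operatorname{Var}\mathbf 1_{r(I)=K}\le N\Pr(r(I)=K-1).$$

If $r(I)=K-1$ and both $j$ and $j'$ are connected to a fixed free server, then $\mathcal E$ occurs. Hence $\Pr(\mathcal E)\ge p_j^2\sigma^2/(8N)$.

In both cases, $d\ge p_ip_j^2\sigma^2/(16N)\ge d_0$. Thus the sets of slack below $d_0/2$ are nested, and some order has all of them as prefixes.

To compute an order, replace $Er$ by an average over polynomially many sampled matrices. The resulting slack $\hat s$ is submodular. By Hoeffding's inequality, it is within $d_0/16$ of $s$ on all sets with high probability.

Require $i$ to precede $j$ whenever some set containing $i$ but not $j$ has $\hat s<3d_0/8$. This is decided by submodular minimization in polynomial time [18]. All these sets have true slack below $d_0/2$, so the requirements are consistent. Any order that meets them has every set of slack below $d_0/4$ as a prefix.

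(b) If $S$ is not a prefix, choose $i<j$ with $i\notin S$ and $j\in S$. Let $a=\prod_{n\in S\setminus\{j\}}q_n$. The slacks of $S\cup\{i\}$ and $S\setminus\{j\}$ are nonnegative, so

$$\lambda_i\le aq_jp_i+s(S),\qquad ap_j\le\lambda_j+s(S).$$

Consequently

$$\frac{\lambda_j}{p_j}\le\frac{\lambda_i}{p_i}\le\frac{q_j(\lambda_j+s(S))}{p_j}+\frac{s(S)}{p_i}.$$

Rearranging gives $\sigma\le\lambda_j\le s(S)(q_j/p_j+1/p_i)\le2s(S)/\sigma$. ∎

We can now state the main result.

**Theorem 1.** *Suppose that (1) holds and that the links within a slot are independent, with arbitrary probabilities $p_{n,k}\in[0,1)$. There is a constant $C$, depending only on $(p_{n,k})$ and $\nu$, with the following property. For every $\lambda\in\Lambda$, there is a forest for which offset MWM satisfies*

$$\Pr\Big(|X(t)|>Q^*(t)+C\big(1+x+\log\min\{t,1/\varepsilon\}\big)\Big)\le e^{-x}\tag{13}$$

*for all $t\ge1$ and $x\ge0$.*

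*Under the assumptions of Lemma 6, (13) holds with $C$ polynomial in $N,K,\nu,1/\sigma$, for a path that can be found in randomized polynomial time. If also $K=1$, it suffices to sort the queues by nonincreasing $\lambda_n/p_n$.*

*Proof.* Insert the margins from Lemmas 5 and 6 into Proposition 1. ∎

Since $Q^*(t)$ is a lower bound for every policy, (13) gives stochastic dominance of the total occupancy up to a logarithmic shift with an exponential tail.

For the steady state, let $J(\pi)=\limsup_t t^{-1}\sum_{l\le t}E|X(l)|$, and let $J^*$ be its infimum over causal policies. By Little's law, $J(\pi)/|\lambda|$ is the mean waiting time.

**Corollary 1.** *In Theorem 1, let $\varepsilon>0$ and $y=\lim_tE|Y(t)|$. Then*

$$y\le J^*\le J(\text{offset MWM})\le y+C\big(2+\log(1/\varepsilon)\big).$$

*For a path and i.i.d. slots,*

$$y=E\sup_{0=\tau_N\le\dots\le\tau_0}\ \sum_{n=1}^N\ \sum_{\tau_n<l\le\tau_{n-1}}\xi_l(\{1,\dots,n\}).$$

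*Proof.* Recursion (4) is monotone in $W$ and starts from zero. By stationarity, $E|Y(t)|$ is therefore nondecreasing. Lemma 2 gives the lower bound. The proof of (13) bounds $|X(t)|-|Y(t)|$ itself, so integrating over $x$ gives the upper bound. On a path, (4) says that $W_N(t)$ is the largest value of a chain of prefixes. Reversing time gives the formula. ∎

Suppose that the slots are i.i.d., and that the arrivals are independent of each other and of the links, with rates in $[\sigma,1-\sigma]$. Take a set $S$ of slack $\varepsilon$. The second-moment identity for a single queue with increments $\xi_t(S)$ gives

$$J^*\ge\frac{\sigma(1-\sigma)}{2\varepsilon}-\frac N2 .$$

Thus $J(\text{offset MWM})/J^*\to1$ along every approach to the boundary, whatever the number of bottlenecks.

*Remark.* The proof of Proposition 1 applies without change when the service vectors form a polymatroid with $r_t(\{n\})\le1$. An example is the multiaccess channel of [3], where $r_t(S)$ is proportional to $\log(1+\sum_{n\in S}g_n(t))$ with bounded positive gains. Strict concavity gives $\Delta(S,S')>0$ for all non-nested pairs. By (2), some path has a margin bounded below uniformly in $\lambda$. So (13) also holds for asymmetric multiaccess channels.

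## V. Necessity of the Forest Condition and of the Logarithm

In this section the slots are i.i.d. The arrivals are Bernoulli, independent of each other and of the connectivities. The law of the connectivity matrix is arbitrary.

Fix $\lambda^*\in\Lambda\cap(0,1)^N$, with slack function $s^*$. We run the system at $\lambda=(1-h)\lambda^*$, where $0\le h\le1/2$, and put

$$\ell=\min\{t,h^{-2}\}.$$

Constants may depend on $\lambda^*$ and on the connectivity law, but not on $t$, $h$ or the policy. Throughout, $\ell$ exceeds a sufficiently large constant.

A *bottleneck* is a set with $s^*(S)=0$. By (2), bottlenecks are closed under unions and intersections. If $n$ belongs to a bottleneck, let $S(n)$ be the smallest one that contains it.

The lower bounds use prescribed fluctuations of the input. Let $\delta=1/(100N)$. For a constant $M\ge1$, put

$$T=\lfloor\min\{t/3,M/h^2\}\rfloor,\qquad m=\sqrt T,\qquad t_0=t-3T .$$

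The *window* $(t_0,t]$ consists of three phases of $T$ slots each. An interval *follows* $x\in\mathbb R^N$ if, for every subinterval $J$ and every $S$,

$$\Big|\sum_{l\in J}\big(\xi_l(S)+s^*(S)\big)-|J|\,x(S)/m\Big|\le\delta m.\tag{14}$$

**Lemma 7.** *The constant $M$ can be chosen so that $\Pr(Q^*(t_0)\le\delta m)\ge1/2$. For each fixed $x$, an interval of at most $2T$ slots follows $x$ with probability bounded below by a positive constant.*

*Proof.* If $T=\lfloor t/3\rfloor$, then $Q^*(t_0)\le2N\le\delta m$. Otherwise $h>0$. A chain has at most $N$ nonempty constant stretches, so (7) with $\gamma=\varepsilon/(2N)$ gives $Q^*(t_0)\le2Nb_\gamma(t_0)$.

By Kingman's bound [20], a random walk with drift $-\gamma$ and step variance $v$ has expected supremum at most $v/(2\gamma)$. Since $\varepsilon\ge h\min_n\lambda_n^*$, we obtain $EQ^*(t_0)=O(1/h)$. Markov's inequality proves the first claim when $M$ is large.

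For the second claim, write

$$\xi_l(S)+s^*(S)=\big(A(l;S)-\lambda^*(S)\big)-\big(r_l(S)-Er_l(S)\big).$$

We have $hm\le\sqrt M$. Apply Donsker's theorem along any sequence on which $T\to\infty$ and $hm$ converges. The scaled arrival sums converge to a nondegenerate Brownian motion with drift. The scaled rank sums converge to an independent centered Brownian motion. The first stays arbitrarily near any given linear path with positive probability, and the second stays arbitrarily near zero with positive probability. ∎

The *scenario* $(x_1,x_2,x_3)$ is the event that $Q^*(t_0)\le\delta m$ and that phase $j$ follows $x_j$ for $j=1,2,3$. By independence, its probability is bounded below.

Let $j(l)$ be the phase of slot $l$. The *nominal value* of a chain is

$$\sum_{t_0<l\le t}\big(x_{j(l)}(S_l)/m-s^*(S_l)\big).$$

In the scenario, the value collected inside the window is within $(N+2)\delta m$ of the nominal value. The value collected before the window is at most $\delta m$. For large $m$, every set that is not a bottleneck contributes a negative nominal term. Below, $e_n$ is the $n$th unit vector.

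**Theorem 2.** *If the sets $S(n)$ form a laminar family, then offset MWM with a suitable forest has $ER(t)=O(\log\ell)$. Otherwise, every causal policy has $ER(t)=\Omega(\sqrt\ell)$.*

*Proof.* Suppose that the family is laminar. No smaller member contains $n$, so $S(n)$ is not a union of smaller members, and (F) applies.

Every bottleneck is the disjoint union of the maximal sets $S(n)$ inside it. Its rank is at most the sum of their ranks. The two sides have equal means, because all the slacks $s^*$ involved are zero. So they are equal almost surely, and every bottleneck is covered. The margin is thus bounded below uniformly in $h$, and Proposition 1 applies.

Now suppose that $S(a)$ and $S(b)$ are not nested and share a queue $c$. Then $a\notin S(b)$ and $b\notin S(a)$. Moreover, every bottleneck containing $a$ or $b$ contains $c$.

Consider the scenario $(e_a+e_b,-e_c,-e_a)$. Positive nominal terms come only from bottlenecks in phase 1. They total at most $m$ on account of $a$ and at most $m$ on account of $b$. A chain that gains from $a$ loses at least $m$ in phase 3. A chain that gains from $b$ contains $c$ afterwards and loses at least $m$ in phase 2. Hence all nominal values are nonpositive, and Lemma 1 gives

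$$Q^*(t)\le(N+3)\delta m .$$

The same bound holds if the third vector is $-e_b$.

By (3), at the end of phase 2 every policy holds at least $(1-2\delta)m$ packets in $S(a)\cup S(b)$. One of the two sets, say $S(b)$, holds at least half of them.

For a causal policy, phase 3 is independent of this state. With probability bounded below, it follows $-e_a$. Since $a\notin S(b)$, (3) then gives $|X(t)|\ge(1/2-2\delta)m$. Thus $R(t)\ge m/4$ with probability bounded below. ∎

The second alternative occurs already with one server and dependent links. Let the connected set be uniform on $\{a\},\{b\},\{a,c\},\{b,c\}$, and let $(\lambda^*_a,\lambda^*_b,\lambda^*_c)=(1/4,1/4,1/2)$. Then $S(a)=\{a,c\}$ and $S(b)=\{b,c\}$.

Finally, we show that Theorem 1 needs both the offsets and the logarithm.

**Theorem 3.** *Let $N=2$ and $K=1$, with independent links of probability $1/2$ and $\lambda^*=(1/2,1/4)$.*

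*(a) Ordinary MWM has $ER(t)=\Omega(\sqrt\ell)$.*

*(b) Every causal policy has $ER(t)=\Omega(\log\ell)$.*

*Proof.* The nonempty bottlenecks are $\{1\}$ and $\mathcal N$, and $s^*(\{2\})=1/4$. Times inside the window are counted from $t_0$.

(a) Take the scenario $(e_2,0,-e_2)$. Any nominal gain in phase 1 is cancelled in phase 3, so $Q^*(t)\le5\delta m$.

Suppose that $X_1\le m/4$ throughout $[T,2T]$. By (3), $|X|\ge(1-2\delta)m$ there, so MWM serves queue 2 whenever both queues are connected. The number of such slots in phase 2 is

$$\sum_l\big(\xi_l(\mathcal N)-\xi_l(\{1\})-\xi_l(\{2\})\big)\ge T/4-3\delta m .$$

Each has $L_l(\{1\})=1$. Then (3) gives $X_1(2T)\ge T/4-4\delta m>m/4$, a contradiction.

Hence $X_1$ exceeds $m/4$ somewhere in $[T,2T]$. By (3), it is at least $(1/4-2\delta)m$ at the end of the window. So $R(t)\ge m/8$ in this scenario.

(b) Let $G$ be the scenario $(2e_2,-e_1,e_1-3e_2)$, and let $\Pr(G)\ge c_0>0$.

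*Step 1: the optimal chain on $G$.* The chain that equals $\{1\}$ in phase 3 and is empty before has value at least $(1-\delta)m$. An optimal chain therefore has nominal value at least $(1-6\delta)m$. A chain that never equals $\{1\}$ in the window has nonpositive nominal value.

Consider a chain that, within the window, is empty up to $\tau$, equals $\{1\}$ on $(\tau,\tau']$, and equals $\mathcal N$ afterwards. Queue 1 contributes $m(1-|\tau-2T|/T)^+$ to its nominal value. Queue 2 contributes at most $-m\min\{1,\,9-3\tau'/T\}$. An optimal chain must thus have

$$1.9T\le\tau\le2.1T,\qquad\tau'\ge2.9T .$$

By optimality, the partial sums of $\xi_l(\{1\})$ after $\tau$ stay nonnegative for at least $T/2$ slots. By (3), $R(t)\ge X_1(\tau)$.

*Step 2: small regret forces queue 1 to be short often.* Let $k=\lfloor(\log T)/20\rfloor$. If $ER(t)\ge c_0k/2$, we are done. Otherwise, Markov's inequality gives

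$$\Pr\big(G,\ X_1(\tau)<k\big)\ge c_0/2 .$$

For $u\in[1.9T,2.1T]$, let $H_u$ be the event that $X_1(u)<k$ and that all conditions of $G$ involving only slots up to $u$ hold. By causality, $H_u$ is independent of later inputs.

The walk with steps $\xi_l(\{1\})$ is dominated by a lazy symmetric simple walk. It therefore stays nonnegative for $T/2$ steps with probability $O(1/m)$. Summing over the possible values of $\tau$ gives

$$\sum_u\Pr(H_u)=\Omega(m).\tag{15}$$

*Step 3: a short queue loses service.* Let $H'_u$ be the event that $H_u$ holds together with the following two conditions:

- In each of the next $k$ slots, only queue 1 is connected and it receives no arrival.
- The rest of the window follows $0$.

By Lemma 7, $\Pr(H'_u)=\Omega(8^{-k})\Pr(H_u)$. On $H'_u$, at least one of those $k$ slots has $L_l(\mathcal N)=1$.

On $H'_u$, the chain equal to $\mathcal N$ on the whole window has value at least $(0.8-4\delta)m-k$. Any chain with $S_u\ne\mathcal N$ has value at most $(0.1+6\delta)m+k$. Hence every optimal chain equals $\mathcal N$ from $u$ on, and by (3) the lost slot adds one to the regret.

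A slot is counted for at most $k$ values of $u$. With (15), we conclude that

$$ER(t)\ge\frac1k\sum_u\Pr(H'_u)=\Omega\big(m\,8^{-k}/k\big).$$

This exceeds $\log T$ for large $T$. ∎

For $h>0$ and $t\to\infty$, we have $EQ^*(t)=O(1/h)$. Part (a) and Theorem 1 thus show that ordinary MWM loses a constant factor in steady-state delay in this example.

## VI. Conclusions

We studied server assignment with random connectivities and no symmetry. When links fail independently, the bottlenecks form a forest, and offset MWM stays within a logarithmic number of packets of the hindsight optimum throughout the capacity region. For dependent links, laminarity of the minimal bottlenecks is exactly the condition under which such a guarantee is possible.

The result does not identify an exactly optimal policy, and it concerns total occupancy rather than the full class of costs in [4]. The logarithm is proved necessary relative to the hindsight optimum, so a smaller gap to the best causal policy remains possible. Our constants are polynomial for identical servers, but they can be exponential for general link probabilities.
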